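\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bX}{\bar X^N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\title{A loss storage network with finite capacity: unique fluid limit, optimal rate and diffusion limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an open network of $N$ unreliable servers with total capacity $F_N\sim\beta N$, in which files are admitted, duplicated and lost. For two copies per file, El Kharroubi and El Masmari proved relative compactness of the scaled process and identified its limit in particular cases. We allow any fixed number $d\geq2$ of copies, with priority to the files having the fewest, and prove convergence to a unique fluid limit for all positive rates and all initial states. If $F_N=\beta N+O(\sqrt N)$ and the initial states agree up to $O(N^{-1/2})$, the error on any time interval of length one is of order at most $N^{-1/2}$, with Gaussian tails and with constants independent of the interval. For $F_N=\beta N+o(\sqrt N)$ we obtain the diffusion limit around the equilibrium point, and its stationary version, in the under-loaded, overloaded and critical regimes. These limits show that the order $N^{-1/2}$ is optimal.
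\end{abstract}

\section{Introduction}

We consider a large storage system whose servers are subject to failures. Each file is kept in several copies and disappears with its last copy. The system replaces missing copies and accepts new files, but both operations need free space, so they compete when the system is nearly full.

There are $N$ servers. Each copy is destroyed at rate $\mu$, the duplication bandwidth is $\lambda N$, and new files arrive at rate $\xi N$. A file has at most $d\geq2$ copies and is admitted with $d$ copies. The system holds at most $F_N$ copies. The constants $\lambda,\mu,\xi,\beta$ are positive, and we put
\[
\delta_N=\Big|\frac{F_N}{N}-\beta\Big|,\qquad \rho=\frac{\lambda+d\xi}{\mu}.
\]
The system is under-loaded if $\rho<\beta$, critical if $\rho=\beta$ and overloaded if $\rho>\beta$.

For $d=2$ this is the model of El Kharroubi and El Masmari \cite{EM}. Their main result, Theorem~3.2, states that the scaled process is relatively compact and that its limit points satisfy reflected equations. These equations contain a limiting occupation measure of the free capacity, which that theorem leaves unidentified. In overload they identify the limit up to the saturation time for a class of initial states, and also for an initially saturated system \cite[Theorems 5.5 and 5.6]{EM}. The occupation measure is determined there at times when a positive fraction of the files have a single copy. No rate of convergence is given.

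Our main result, Theorem~\ref{main}, holds for every $d\geq2$, every load and every initial state. It identifies the occupation measure and a unique fluid limit $\Phi_t(z)$ starting from $z$. It also shows that the scaled process $\bX$ satisfies, for all $N\geq1$, $t\geq0$ and $p\geq1$,
\[
\Big\|\sup_{t\leq s\leq t+1}|\bX(s)-\Phi_s(z)|\Big\|_{L^p}
\leq C\Big(e^{-\mu t}|\bX(0)-z|+\delta_N+\sqrt{p/N}\Big),
\]
where $C$ depends only on $d,\lambda,\mu,\xi,\beta$. When $\delta_N\to0$ and $\bX(0)\to z$, the fluid approximation is therefore valid up to any horizon $e^{o(N)}$.

We then take $F_N=\beta N+o(\sqrt N)$, a shift of order $\sqrt N$ being allowed when $\rho\leq\beta$, and study the fluctuations around the equilibrium point. In the under-loaded regime they converge to an Ornstein--Uhlenbeck process. In the overloaded regime the limit is an Ornstein--Uhlenbeck process on a hyperplane. In the critical regime it is reflected in an oblique direction, which we compute. In each case the stationary distributions also converge.

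Two facts drive the proof. First, at every load the blocked flow splits asymptotically between duplications and admissions in proportions $\theta$ and $1-\theta$, for an explicit $\theta\in(0,1)$. This replaces the occupation measure by a constant direction of reflection. Second, the process spends very little time near the corner where the system is full and every file has $d$ copies, which is where this averaging fails.

The closed system with two copies was analyzed by Feuillet and Robert \cite{FR}, and the open system with two copies and infinite capacity in \cite{EL}. Sun, Feuillet and Robert \cite{SFR} treated the closed system with $d$ copies. We take from them the priority rule and the idea of expressing it as a Skorokhod problem. The occupation measure formulation is due to Hunt and Kurtz \cite{HK}. Degenerate Gaussian limits for overloaded loss systems were obtained by Fricker, Robert and Tibi \cite{FRT}. We also use three known techniques: the contraction argument of Harrison and Reiman \cite{HR}, correction by the solution of a Poisson equation as in \cite{KKP}, and comparison with multiples of the equilibrium, as for concave cooperative systems \cite{Smith}.

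\paragraph{Outline of the paper.} Section~2 defines the model and studies the fast dynamics of the free capacity. Section~3 formulates the Skorokhod problem and proves Theorem~\ref{main}. Sections~4, 5 and 6 treat the under-loaded, overloaded and critical regimes.

\section{Stochastic Model}

Let $X^N_k(t)$ be the number of files with $k$ copies at time $t$, for $1\leq k\leq d$. On $\R^d$ we use the norm $|x|=\sum_k|x_k|$ and the linear forms
\[
n(x)=\sum_{k=1}^dx_k,\qquad S(x)=\sum_{k=1}^dkx_k,\qquad D_k(x)=\sum_{j<k}(k-j)x_j\quad(2\leq k\leq d).
\]
Note that $d\,n(x)=S(x)+D_d(x)$. For $x\in\R_+^d$, the equality $D_k(x)=0$ means that $x_1=\dots=x_{k-1}=0$. The free capacity is $m^N(t)=F_N-S(X^N(t))$.

Let $e_1,\dots,e_d$ be the canonical basis and $e_0=0$. Put $f_k=e_{k+1}-e_k$ for $1\leq k<d$, and $f_d=0$. The Markov process $(X^N(t))$ lives on $\{x\in\N^d:S(x)\leq F_N\}$. With $m=F_N-S(x)$, its $Q$-matrix $Q^N$ is given by
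\[
x\longrightarrow x+
\begin{cases}
e_d & \xi N\ind{m\geq d},\\
e_{k-1}-e_k & k\mu x_k,\quad 1\leq k\leq d,\\
f_k & \lambda N\ind{m\geq1,\ x_1=\dots=x_{k-1}=0,\ x_k>0},\quad 1\leq k<d.
\end{cases}
\]
The state $0$ can be reached from every state, so the stationary distribution is unique.

We write $\bX=X^N/N$, $b=\mu\beta$ and $\|f\|_T=\sup_{t\leq T}|f(t)|$. Constants $C$ depend only on $d,\lambda,\mu,\xi,\beta$, and constants $C_T$ may also depend on $T$.

\subsection{Stochastic differential equations}

Put $a=\lambda f_1+\xi e_d$ and $(Ax)_k=\mu((k+1)x_{k+1}-kx_k)$, with $x_{d+1}=0$. The eigenvalues of $A$ are $-\mu,-2\mu,\dots,-d\mu$, so
\begin{equation}\label{A}
|e^{tA}x|\leq Ce^{-\mu t}|x|.\qquad\text{Moreover}\quad S(Ax)=-\mu S(x),\quad n(Ax)=-\mu x_1.
\end{equation}
When $m\geq1$, the jump caused by a duplication attempt is the telescoping sum $f_1+\sum_{k=2}^d(f_k-f_{k-1})\ind{D_k(x)=0}$. Hence
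\begin{equation}\label{sde}
\begin{split}
\bX(t)={}&\bX(0)+\frac{M^N(t)}N+\int_0^t(a+A\bX(s))\,ds+\sum_{k=2}^d(f_k-f_{k-1})y^N_k(t)\\
&-\lambda f_1\int_0^t\ind{m^N(s)=0}\,ds-\xi e_d\int_0^t\ind{m^N(s)<d}\,ds,
\end{split}
\end{equation}
where $M^N$ is a martingale and
\[
y_k^N(t)=\lambda\int_0^t\ind{m^N(s)\geq1,\ D_k(X^N(s))=0}\,ds.
\]
For a bounded function $\phi$ on $\N$, we denote by $M^{N,\phi}$ the martingale given by Dynkin's formula for $\phi(m^N(t))$.

If $F_N\leq2\beta N$, the total jump rate is at most $CN$. Bernstein's inequality \cite[Lemma 2.1]{vdG} states that a martingale $M$ with $M(0)=0$, jumps bounded by $J$ and $\langle M\rangle(T)\leq V$ satisfies
\[
\mathbb P(\|M\|_T\geq u)\leq2\exp\Big(-\frac{u^2}{2(V+Ju)}\Big).
\]
Apply it with $u\leq N$ and integrate. For $M=M^N$, and for $M=M^{N,\phi}$ with $\phi$ fixed, we get
\begin{equation}\label{bern}
\big\|\min(1,\|M\|_T/N)\big\|_{L^p}\leq C_T\sqrt{p/N},\qquad p\geq1,
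\end{equation}
uniformly in the initial state.

\subsection{The free capacity}

When the system is nearly full and $D_d(X^N)>0$, the process $(m^N(t/N))$ behaves like the random walk on $\N$ with generator
\[
\begin{split}
Q\phi(m)={}&b(\phi(m+1)-\phi(m))+\lambda\ind{m\geq1}(\phi(m-1)-\phi(m))\\
&+\xi\ind{m\geq d}(\phi(m-d)-\phi(m)).
\end{split}
\]
A summable sequence $(\kappa_j)$ is invariant for $Q$ if and only if it satisfies the cut equations
\begin{equation}\label{cut}
b\kappa_j=\lambda\kappa_{j+1}+\xi\sum_{i=\max(j+1,d)}^{j+d}\kappa_i,\qquad j\geq0.
\end{equation}
Let $r$ be the unique positive solution of $\lambda r+\xi(r+\dots+r^d)=b$. Then $r<1$ exactly when $\rho>\beta$. Put
\[
\alpha_j=\xi(r+\dots+r^{j+1})\quad(0\leq j\leq d-2),\qquad\alpha_{d-1}=b.
\]
At every load, a positive solution of \eqref{cut} is given by
\[
\kappa_j=r^{j-d+1}\quad(j\geq d-1),\qquad b\kappa_j=\lambda\kappa_{j+1}+\alpha_j\quad(0\leq j\leq d-2).
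\]
Define
\begin{equation}\label{theta}
\theta=\frac{\lambda\kappa_0}{\lambda\kappa_0+d\xi(\kappa_0+\dots+\kappa_{d-1})}\in(0,1),\qquad
R=\theta f_1+\frac{1-\theta}d\,e_d,
\end{equation}
and
\[
\lambda^*=\lambda-\theta\mu(\rho-\beta)^+,\qquad \xi^*=\xi-\frac{1-\theta}d\,\mu(\rho-\beta)^+.
\]
If $\rho>\beta$, let $\pi_j=\kappa_j/\sum_i\kappa_i$. This is the unique invariant distribution of $Q$; for $d=2$ it is the distribution of \cite[Proposition 5.1]{EM}. If $\rho\leq\beta$, let $\pi$ be the Dirac mass at $\infty$ on $\bar\N=\N\cup\{\infty\}$.

\begin{lemma}\label{poisson}
\begin{enumerate}
\item If $\rho>\beta$, then $\lambda\pi_0+d\xi\sum_{j<d}\pi_j=\mu(\rho-\beta)$, and
\[
\lambda^*=\lambda(1-\pi_0)>0,\qquad\xi^*=\xi\sum_{j\geq d}\pi_j>0.
\]
\item Let $h(m)=\lambda\ind{m=0}-\theta(\lambda\ind{m=0}+d\xi\ind{m<d})$. At every load there are $q\in(0,1)$ and a bounded function $g$ on $\N$ such that $Qg=h$ and the increments $\Delta_m=g(m+1)-g(m)$ satisfy $|\Delta_m|\leq Cq^m$.
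\end{enumerate}
\end{lemma}

\begin{proof}
Summing \eqref{cut} over $j$ gives $b=\lambda(1-\pi_0)+d\xi\sum_{j\geq d}\pi_j$. This is the first identity of part 1, and the other two follow from \eqref{theta}.

For part 2, set $g(0)=0$. The equation $Qg=h$ is the recursion
\[
b\Delta_m=h(m)+\lambda\ind{m\geq1}\Delta_{m-1}+\xi\ind{m\geq d}(\Delta_{m-1}+\dots+\Delta_{m-d}),
\]
which defines $(\Delta_m)$. Let $w_m=\sum_{i=0}^{d-1}\alpha_i\Delta_{m+i}$. We have
\[
r\xi=\alpha_0,\qquad r(\xi+\alpha_{i-1})=\alpha_i\quad(1\leq i\leq d-2),\qquad r(\lambda+\xi+\alpha_{d-2})=\alpha_{d-1}.
\]
Since $h(m+d)=0$, the recursion at $m+d$ therefore gives $rw_{m+1}=w_m$ for all $m\geq0$. By the choice of $\theta$,
\[
0=\sum_{j=0}^{d-1}\kappa_jh(j)=\sum_{j=0}^{d-2}(b\kappa_j-\lambda\kappa_{j+1})\Delta_j+b\Delta_{d-1}=w_0.
\]
Thus $w_m=0$ for all $m$, so $(\Delta_m)$ satisfies a linear recursion with characteristic polynomial $\sum_i\alpha_iz^i$. Now $0<\alpha_0<\dots<\alpha_{d-1}$. By the Enestr\"om--Kakeya theorem, the roots have modulus at most $\max_i\alpha_i/\alpha_{i+1}<1$. Hence $(\Delta_m)$ decays geometrically.
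\end{proof}

\section{Fluid equations and Skorokhod Problem}

The fluid state space is $\cS=\{x\in\R_+^d:S(x)\leq\beta\}$. The process $\bX$ is blocked slightly before it reaches the capacity, so we allow a tolerance in the Skorokhod problem.

\begin{definition}\label{SP}
Let $\varepsilon\geq0$ and let $\varphi$ be a c\`adl\`ag path in $\R^d$. A triple $(x,y,\ell)$, with $y=(y_2,\dots,y_d)$, is an $\varepsilon$-solution with input $\varphi$ if the following conditions hold.
\begin{enumerate}
\item The path $x$ is c\`adl\`ag and
\[
x(t)=\varphi(t)+\int_0^t(a+Ax(s))\,ds+\sum_{k=2}^d(f_k-f_{k-1})y_k(t)-R\ell(t).
\]
\item For all $t$, $D_k(x(t))\geq0$ for $2\leq k\leq d$, and $S(x(t))\leq\beta+\varepsilon$.
\item The functions $y_k$ and $\ell$ are continuous, non-decreasing and null at $0$, and
\[
\int_0^\infty\ind{D_k(x(s))>0}\,dy_k(s)=0,\qquad\int_0^\infty\ind{S(x(s))<\beta-\varepsilon}\,d\ell(s)=0.
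\]
\end{enumerate}
A $0$-solution is called a solution.
\end{definition}

\subsection{Fluid equations}

Introduce the occupation measure $\nu^N([0,t]\times B)=\int_0^t\ind{m^N(s)\in B}\,ds$ and the processes
\[
\ell^N(t)=\int_0^t\big(\lambda\ind{m^N(s)=0}+d\xi\ind{m^N(s)<d}\big)ds,\qquad
\cE^N(t)=\int_0^th(m^N(s))\,ds.
\]
Thus $\ell^N$ measures the total flow of blocked copies. Put $H=f_1-e_d/d$. The last line of \eqref{sde} equals $-R\ell^N(t)-H\cE^N(t)$. Consequently $(\bX,y^N,\ell^N)$ is a $(\delta_N+d/N)$-solution with input
\begin{equation}\label{input}
\varphi^N=\bX(0)+M^N/N-H\cE^N.
\end{equation}
Define $x^*\in\cS$ by
\[
x_2^*=\frac{\lambda^*+\xi^*}{2\mu},\qquad x_k^*=\frac{\xi^*}{k\mu}\quad(k\neq2).
\]
Its coordinates are positive, $S(x^*)=\min(\rho,\beta)$, and
\begin{equation}\label{equil}
-Ax^*=\lambda^*f_1+\xi^*e_d=a-\mu(\rho-\beta)^+R.
\end{equation}

\begin{theorem}\label{main}
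Let $d\geq2$ and $\lambda,\mu,\xi,\beta>0$.
\begin{enumerate}
\item For every $z\in\cS$ there is a unique solution $(x,y,\ell)$ with constant input $z$, and $\Phi_t(z):=x(t)$ stays in $\cS$. If $\rho\leq\beta$, then $\ell\equiv0$, and we set $T_0=\infty$. If $\rho>\beta$, then
\[
T_0:=\inf\{t\geq0:S(x(t))=\beta\}\leq\frac{\beta}{\min(d\xi,\mu(\rho-\beta))},
\]
$S(x(t))=\beta$ for all $t\geq T_0$, and $\ell(t)=\mu(\rho-\beta)(t-T_0)^+$.
\item The point $x^*$ is fixed by $\Phi$, and for all $z,z'\in\cS$ and $t\geq0$,
\[
|\Phi_t(z)-\Phi_t(z')|\leq Ce^{-\mu t}|z-z'|.
\]
\item For every $N\geq1$, every capacity $F_N$, every deterministic initial state $X^N(0)$, and all $z\in\cS$, $t\geq0$, $p\geq1$,
\begin{equation}\label{rate}
\Big\|\sup_{t\leq s\leq t+1}|\bX(s)-\Phi_s(z)|\Big\|_{L^p}\leq C\Big(e^{-\mu t}|\bX(0)-z|+\delta_N+\sqrt{p/N}\Big).
\end{equation}
\item If $\delta_N\to0$ and $\bX(0)\to z$, then $(\bX,y^N,\ell^N)\to(x,y,\ell)$ in probability, uniformly on compact sets. Moreover, for all $t\geq0$ and $j\in\N$,
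\[
\nu^N([0,t]\times\{j\})\longrightarrow\pi_j\,(t-T_0)^+\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

We prove three lemmas first. For a real c\`adl\`ag function $f$, let
\[
\Gamma(f)(t)=\sup_{s\leq t}\max(-f(s),0).
\]
The map $\Gamma$ is $1$-Lipschitz for $\|\cdot\|_T$.

\begin{lemma}\label{one}
Let $\eta$ be continuous and non-decreasing, with $\eta(0)=0$. If $f+\eta\geq-\varepsilon$ and $\int_0^\infty\ind{f+\eta>\varepsilon}\,d\eta=0$, then $|\eta-\Gamma(f)|\leq\varepsilon$.
\end{lemma}

\begin{proof}
For $s\leq t$ we have $\eta(t)\geq\eta(s)\geq-f(s)-\varepsilon$, which gives the lower bound. Suppose that $\eta(t)>\Gamma(f)(t)+\varepsilon$, and let $s<t$ be the last time at which $\eta$ equals $\Gamma(f)(t)+\varepsilon$. Then $f+\eta>\varepsilon$ on $(s,t]$. So $\eta$ is constant on $[s,t]$, a contradiction.
\end{proof}

\begin{lemma}\label{stab}
For each $z\in\cS$ there is a unique solution $(x,y,\ell)$ with constant input $z$, and it is locally Lipschitz in time. Every $\varepsilon$-solution $(\tilde x,\tilde y,\tilde\ell)$ with input $\varphi$ satisfies
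\[
\|\tilde x-x\|_T+\|\tilde y-y\|_T+\|\tilde\ell-\ell\|_T\leq C_T(\|\varphi-z\|_T+\varepsilon).
\]
\end{lemma}

\begin{proof}
We have
\[
D_k(f_i-f_{i-1})=\ind{i=k},\quad S(f_i-f_{i-1})=-\ind{i=d},\quad D_k(R)=-\theta,\quad S(R)=1.
\]
Let $U(t)=z+\int_0^t(a+Ax(s))\,ds$. For a solution,
\[
D_k(x)=D_k(U)+\theta\ell+y_k,\qquad\beta-S(x)=\beta-S(U)+y_d+\ell.
\]
By Lemma~\ref{one} and the usual one-dimensional reflection formula, conditions 2 and 3 of Definition~\ref{SP} are equivalent to
\begin{equation}\label{fix}
y_k=\Gamma(D_k(U)+\theta\ell),\qquad\ell=\Gamma(\beta-S(U)+y_d).
\end{equation}
For an $\varepsilon$-solution, with $\tilde U(t)=\varphi(t)+\int_0^t(a+A\tilde x(s))\,ds$, the first relation holds exactly and the second holds up to $\varepsilon$. Therefore
\begin{align*}
\|\tilde y_k-y_k\|_t&\leq C\|\tilde U-U\|_t+\theta\|\tilde\ell-\ell\|_t,\\
\|\tilde\ell-\ell\|_t&\leq C\|\tilde U-U\|_t+\|\tilde y_d-y_d\|_t+\varepsilon.
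\end{align*}
Since $\theta<1$, it follows that
\begin{equation}\label{lip}
\|\tilde x-x\|_t+\|\tilde y-y\|_t+\|\tilde\ell-\ell\|_t\leq C(\|\tilde U-U\|_t+\varepsilon).
\end{equation}
Gronwall's lemma gives the stated estimate, and uniqueness.

For existence, fix a continuous path $U$ with $U(0)=z$. The map
\[
\ell\mapsto\Gamma\big(\beta-S(U)+\Gamma(D_d(U)+\theta\ell)\big)
\]
is a $\theta$-contraction on the continuous functions on $[0,T]$ that vanish at $0$. Thus \eqref{fix} has a unique solution. The resulting path $x$ depends on $U$ in the Lipschitz manner \eqref{lip}, so Picard iteration for $U$ produces a solution.

Finally, restart the solution at time $s$ and compare its free path with the constant path $x(s)$, for which \eqref{fix} gives $y=\ell=0$. The same estimate bounds the increments of $(x,y,\ell)$ on $[s,t]$ by $C\int_s^t|a+Ax(u)|\,du$.
\end{proof}

The next lemma controls the corner. Define a bounded function $\psi$ on $\N$ by $\psi(0)=0$ and $\psi(j+1)-\psi(j)=\omega_j$, where
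\[
\omega_{-1}=0,\qquad\frac b4\,\omega_j=1+\lambda\omega_{j-1}\quad(0\leq j<d),\qquad\omega_j=0\quad(j\geq d).
\]
Put
\[
\cM_T=\frac1N\big(\|M^N\|_T+\|M^{N,g}\|_T+\|M^{N,\psi}\|_T\big).
\]

\begin{lemma}\label{corner}
Suppose that $\delta_N\leq\beta/2$ and $N\geq4d/\beta$. Almost surely, the set
\[
\mathcal C=\{t\leq T:D_d(X^N(t))=0,\ m^N(t)\leq\sqrt N\}
\]
has Lebesgue measure at most $C_T(N^{-1/2}+\cM_T)$. Moreover
\begin{equation}\label{avg}
\|\cE^N\|_T\leq C_T(N^{-1/2}+\delta_N+\cM_T).
\end{equation}
\end{lemma}

\begin{proof}
If $m^N=j<d$, then $S(\bX)\geq\beta/4$ and no admission occurs. The drift of $\psi(m^N)/N$ is then at least $b\omega_j/4-\lambda\omega_{j-1}=1$. If $m^N\geq d$, this drift is at least $-(\lambda+\xi)\psi(d)$. With $K=1+(\lambda+\xi)\psi(d)$, Dynkin's formula gives, for $s\leq t\leq T$,
\begin{equation}\label{adm}
K\int_s^t\ind{m^N(u)\geq d}\,du\geq t-s-\frac{\psi(d)}N-2\cM_T.
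\end{equation}

Now let $s<t$ belong to $\mathcal C$, with $t-s\leq\tau:=\xi/(2K\mu b)$. Only failures increase $D_d(X^N)$, each by at most one, and their total rate is at most $2bN$. Since $D_d(X^N(s))=0$,
\[
\bX_1(u)\leq D_d(\bX(u))\leq2b(u-s)+C\cM_T,\qquad s\leq u\leq t.
\]
The drift of $n(\bX)$ is $\xi\ind{m^N\geq d}-\mu\bX_1$. Together with \eqref{adm}, this yields
\begin{align*}
n(\bX(t))-n(\bX(s))&\geq\frac\xi K(t-s)-\mu b(t-s)^2-C\Big(\frac1N+\cM_T\Big)\\
&\geq\frac\xi{2K}(t-s)-C\Big(\frac1N+\cM_T\Big).
\end{align*}
On $\mathcal C$ we have $d\,n(\bX)=(F_N-m^N)/N$, so the left-hand side is at most $N^{-1/2}$. Hence $t-s\leq C(N^{-1/2}+\cM_T)$. Covering $[0,T]$ by intervals of length $\tau$ proves the first assertion.

For the second, apply Dynkin's formula to $g(m^N)$ and use $Qg=h$:
\begin{equation}\label{dynkin}
\begin{split}
\cE^N(t)={}&\frac{g(m^N(t))-g(m^N(0))}N-\frac{M^{N,g}(t)}N\\
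&-\mu\int_0^t(S(\bX(s))-\beta)\Delta_{m^N(s)}\,ds\\
&-\lambda\int_0^t\ind{m^N(s)\geq1,\ D_d(X^N(s))=0}\Delta_{m^N(s)-1}\,ds.
\end{split}
\end{equation}
Since $|S(\bX)-\beta|\leq\delta_N+m^N/N$ and $|\Delta_m|\leq Cq^m$, the first integrand is at most $C(\delta_N+1/N)$ in absolute value. The second is at most $C\ind{s\in\mathcal C}+Cq^{\sqrt N}$. This proves \eqref{avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Under the hypotheses of Lemma~\ref{corner}, Lemma~\ref{stab} and Relations \eqref{input} and \eqref{avg} give
\begin{equation}\label{path}
\begin{split}
\|\bX-x\|_T+\|y^N-y\|_T&+\|\ell^N-\ell\|_T\\
&\leq C_T\big(|\bX(0)-z|+\delta_N+N^{-1/2}+\cM_T\big).
\end{split}
\end{equation}

\medskip\noindent\emph{Part 1.}
Existence and uniqueness are contained in Lemma~\ref{stab}. Uniqueness implies the semigroup property of $\Phi$ once we know that $x$ stays in $\cS$. To see that it does, take $F_N=\lfloor\beta N\rfloor$ and $X^N_k(0)=\lfloor Nz_k\rfloor$. By \eqref{bern} and \eqref{path}, $x(t)$ is the limit in probability of the $\cS$-valued variables $\bX(t)$.

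Write $S(t)=S(x(t))$. By \eqref{A}, almost everywhere,
\[
S'=\mu(\rho-S)-y_d'-\ell',\qquad d\,n(x)'=d\xi-d\mu x_1-(1-\theta)\ell'.
\]
The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. On $\{D_d(x)=0\}$ we also have $x_1=0$. Since $d\,n=S+D_d$, we obtain
\begin{equation}\label{face}
S'=d\xi-(1-\theta)\ell'\quad\text{a.e. on }\{D_d(x)=0\},
\end{equation}
and
\begin{equation}\label{cap}
y_d'+\ell'=\mu(\rho-\beta)\quad\text{a.e. on }\{S=\beta\}.
\end{equation}
If $\rho\leq\beta$, then \eqref{cap} forces $\ell\equiv0$.

Suppose that $\rho>\beta$. Almost everywhere on $\{S<\beta\}$ we have $\ell'=0$, and $S'$ equals $\mu(\rho-S)$ or $d\xi$ according as $D_d(x)>0$ or $D_d(x)=0$. Thus $S$ increases at rate at least $\min(d\xi,\mu(\rho-\beta))$ until it reaches $\beta$, and then stays there.

Almost everywhere on $\{S=\beta,\ D_d(x)=0\}$, Relations \eqref{face} and \eqref{cap} give
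\[
d\xi=(1-\theta)\ell'\leq(1-\theta)\mu(\rho-\beta)=d(\xi-\xi^*).
\]
This is impossible because $\xi^*>0$. The set therefore has measure zero. After $T_0$ the function $y_d$ is constant, and $\ell'=\mu(\rho-\beta)$.

\medskip\noindent\emph{Part 2.}
By \eqref{equil}, $x^*$ is a fixed point. Let $t_0=T_0$ if $\rho>\beta$, and $t_0=0$ otherwise. Then $t_0$ is bounded uniformly in $z$, and after $t_0$,
\begin{equation}\label{after}
x'=\lambda^*f_1+\xi^*e_d+Ax+\sum_{k=2}^d(f_k-f_{k-1})y_k'.
\end{equation}
We use the invertible linear change of coordinates
\[
v_k(x)=\frac1k\sum_{j=1}^d\min(j,k)\,x_j,\qquad1\leq k\leq d.
\]
It satisfies $D_k=k(v_1-v_k)$ and $v_k(f_i-f_{i-1})=-\ind{i=k}/k$. Also $v(Ax)=Gv(x)$, where
\[
(Gv)_k=\mu(k+1)(v_{k+1}-v_k)\quad(k<d),\qquad(Gv)_d=-\mu v_d.
\]
Shift the origin of time to $t_0$, write $v=v(x(t))$ and put $y_1=0$. Equation \eqref{after} becomes
\[
v_k'=c_k+(Gv)_k-y_k'/k,\qquad c_k=\xi^*+\frac{\lambda^*}k\ind{k\geq2}.
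\]
Let $v^*=v(x^*)$. Then $Gv^*=-c$ and $0<v_k^*\leq v_1^*$. With $\eta=\xi^*/v_1^*$ we have $\eta v^*\leq c$ coordinatewise. Choose $K_1>0$ such that $v(z')\leq(1+K_1)v^*$ for all $z'\in\cS$, and set
\[
v^+(t)=(1+K_1e^{-\eta t})v^*,\qquad v^-(t)=(1-e^{-\eta t})v^*.
\]
Then $(v^+)'\geq c+Gv^+$ and $(v^-)'\leq c+Gv^-$. We claim that $v^-\leq v\leq v^+$.

For the upper bound, $(v^+-v)'\geq G(v^+-v)$, and $e^{tG}$ has non-negative entries.

For the lower bound, let $\chi=\max_k(v_k^--v_k)$, so that $\chi(0)\leq0$. Consider a time at which $\chi>0$ and all the functions involved are differentiable. Let $k$ be the smallest index attaining the maximum. If $k\geq2$, then $v_1-v_k>v_1^--v_k^-\geq0$, so $D_k(x)>0$. In every case $y_k'=0$, and hence
\[
\chi'=(v_k^--v_k)'\leq(G(v^--v))_k\leq0.
\]
Thus $\chi\leq0$ at all times, and the claim is proved.

It follows that $\Phi_t(z)\to x^*$ uniformly in $z\in\cS$. Since $x_1^*>0$, there is $T_1\geq\sup_zt_0$ such that $x_1(t)>0$ for all $t\geq T_1$ and all $z$. After $T_1$ every $y_k$ is constant, so \eqref{after} is an affine equation. Therefore
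\[
\Phi_t(z)-\Phi_t(z')=e^{(t-T_1)A}\big(\Phi_{T_1}(z)-\Phi_{T_1}(z')\big),\qquad t\geq T_1.
\]
Part 2 follows from \eqref{A} and from Lemma~\ref{stab} on $[0,T_1]$.

\medskip\noindent\emph{Part 3.}
We always have $|\bX(s)-\Phi_s(z)|\leq2\beta+\delta_N$. This proves \eqref{rate} if $\delta_N>\beta/2$ or $N<4d/\beta$, so we may assume the hypotheses of Lemma~\ref{corner}.

For $j\in\N$, let $z_j=\bX(j)$ if this point is in $\cS$, and $z_j=\beta\bX(j)/S(\bX(j))$ otherwise. Then $z_j\in\cS$ and $|z_j-\bX(j)|\leq\delta_N$. Put
\[
\epsilon_j=\sup_{0\leq s\leq2}|\bX(j+s)-\Phi_s(z_j)|.
\]
Since $\epsilon_j\leq3\beta$, we may replace $\cM_2$ by $\min(1,\cM_2)$ when applying \eqref{path}. The Markov property and \eqref{bern} then give
\[
\|\epsilon_j\|_{L^p}\leq C\big(\delta_N+\sqrt{p/N}\big).
\]
Also $|z_{j+1}-\Phi_1(z_j)|\leq\epsilon_j+\delta_N$. Let $i=\lfloor t\rfloor$ and $s\in[t,t+1]$. Telescoping and using part 2,
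\begin{align*}
|\bX(s)-\Phi_s(z)|
&\leq\epsilon_i+\sum_{j=0}^{i-1}|\Phi_{s-j-1}(z_{j+1})-\Phi_{s-j}(z_j)|+|\Phi_s(z_0)-\Phi_s(z)|\\
&\leq\epsilon_i+C\sum_{j=0}^{i-1}e^{-\mu(i-j-1)}(\epsilon_j+\delta_N)+Ce^{-\mu t}\big(|\bX(0)-z|+\delta_N\big).
\end{align*}
Minkowski's inequality yields \eqref{rate}.

\medskip\noindent\emph{Part 4.}
The first assertion follows from \eqref{path} and \eqref{bern}. Fix $t$. The sequence $(\nu^N([0,t]\times\{j\}))_{j\in\N}$ takes values in the compact space $[0,t]^\N$. Let $(L_j)$ be one of its limit points in distribution. Then $\sum_jL_j\leq t$.

Apply Dynkin's formula to $\ind{m^N\leq j}/N$. The martingale tends to $0$, and $S(\bX)\to\beta$ uniformly on $\{m^N=j\}$. By Lemma~\ref{corner}, the time spent in $\{m^N=j+1,\ D_d(X^N)=0\}$ tends to $0$. Hence $(L_j)$ satisfies \eqref{cut} almost surely. Since $\ell^N\to\ell$, we also have
\[
\lambda L_0+d\xi\sum_{j<d}L_j=\ell(t).
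\]
If $\rho\leq\beta$, this gives $L_0=0$, and \eqref{cut} then gives $L_j=0$ for all $j$. If $\rho>\beta$, then $(L_j)$ is a multiple of $\pi$, and Lemma~\ref{poisson} shows that the factor is $(t-T_0)^+$.
\end{proof}

\begin{remark}
By Markov's inequality, the supremum in \eqref{rate} exceeds $e$ times the right-hand side with probability at most $e^{-p}$. This is a Gaussian tail bound at the scale $N^{-1/2}$. Take $p=\eta N$ with $\eta>0$ arbitrarily small, and sum over unit intervals. Under the hypotheses of part 4, we get
\[
\sup_{t\leq T_N}|\bX(t)-\Phi_t(z)|\to0\quad\text{in probability whenever }\log(1+T_N)=o(N).
\]
Next, let $\bX(\infty)$ have the stationary distribution of $\bX$. Starting from it, taking $z=x^*$ and letting $t\to\infty$ in \eqref{rate} gives
\begin{equation}\label{stat}
\|\bX(\infty)-x^*\|_{L^p}\leq C\big(\delta_N+\sqrt{p/N}\big).
\end{equation}
\end{remark}

\subsection{Fluctuations around the equilibrium point}

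Put $Z^N(t)=\sqrt N(\bX(t)-x^*)$, and define $Z^N(\infty)$ in the same way. For the diffusion limits we assume that
\begin{equation}\label{gamma}
\gamma_N:=\frac{F_N-\beta N}{\sqrt N}\longrightarrow\gamma\in\R,\qquad\text{with }\gamma=0\text{ if }\rho>\beta.
\end{equation}
Write $u^{\otimes2}=uu^{\mathsf T}$ and $\Delta_\infty=0$. Define $\Sigma=\int_{\bar\N}\sigma(m)\,\pi(dm)$, where
\begin{align*}
\sigma(m)={}&\xi\ind{m\geq d}\big(e_d-(\Delta_{m-1}+\dots+\Delta_{m-d})H\big)^{\otimes2}+\lambda\ind{m\geq1}\big(f_1-\Delta_{m-1}H\big)^{\otimes2}\\
&+\sum_{k=1}^dk\mu x_k^*\big(e_{k-1}-e_k+\Delta_mH\big)^{\otimes2}.
\end{align*}
For $\rho\leq\beta$ we have $\Sigma=\sigma(\infty)$, and the terms in $H$ vanish. Below, $W$ is a Brownian motion with covariance matrix $\Sigma$, independent of the initial value $\zeta$. The symbol $\Rightarrow$ denotes convergence in distribution.

\begin{proposition}\label{decomp}
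Assume \eqref{gamma} and $Z^N(0)\Rightarrow\zeta$. Put
\[
W^N=\frac{M^N+HM^{N,g}}{\sqrt N},\qquad L^N(t)=\sqrt N\big(\ell^N(t)-\mu(\rho-\beta)^+t\big).
\]
Then $\|Z^N\|_T$ is tight for every $T$, $(Z^N(0),W^N)\Rightarrow(\zeta,W)$, and
\begin{equation}\label{Z}
Z^N(t)=Z^N(0)+W^N(t)+\int_0^tAZ^N(s)\,ds-RL^N(t)+o^N(t),
\end{equation}
where $\|o^N\|_T\to0$ in probability.
\end{proposition}

\begin{proof}
By conditioning on the initial state, it suffices to consider bounded deterministic sequences $Z^N(0)$. Tightness follows from \eqref{rate} with $z=x^*$. Since $x_1^*>0$, the event that $X_1^N>0$ throughout $[0,T]$ has probability tending to one. On this event $y^N=0$, and the last integral in \eqref{dynkin} vanishes. Relations \eqref{input}, \eqref{equil} and \eqref{dynkin} then give \eqref{Z}, with
\[
\|o^N\|_T\leq\frac{C_T}{\sqrt N}+C|\gamma_N|\int_0^T|\Delta_{m^N(s)}|\,ds.
\]
By part 4 of Theorem~\ref{main} with $z=x^*$, the measure $\nu^N([0,t]\times\cdot)$ converges weakly on $\bar\N$ to $t\pi$, in probability. The last term above therefore tends to $0$: either $\gamma=0$, or $\pi$ is concentrated at $\infty$.

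The martingale $\sqrt NW^N$ is the one associated with $X^N+Hg(m^N)$. On the same event, the predictable covariation of $W^N$ is $\int_0^t\sigma(m^N(s))\,ds$, with $x_k^*$ replaced by $\bX_k(s)$. The function $\sigma$ is continuous on $\bar\N$, so this covariation tends to $t\Sigma$ in probability. The jumps of $W^N$ are $O(N^{-1/2})$. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives $W^N\Rightarrow W$.
\end{proof}

\section{The under-loaded regime}

In this section $\rho<\beta$. By Theorem~\ref{main}, the capacity plays no part in the fluid limit, even if the system is initially full. The same is true of the fluctuations around $x^*$.

\begin{theorem}\label{under}
Assume $\rho<\beta$ and \eqref{gamma}. If $Z^N(0)\Rightarrow\zeta$, then $Z^N\Rightarrow Z$, where
\[
Z(t)=\zeta+W(t)+\int_0^tAZ(s)\,ds.
\]
Moreover $Z^N(\infty)$ converges in distribution, with all moments, to the centered Gaussian law with covariance $\int_0^\infty e^{tA}\Sigma e^{tA^{\mathsf T}}dt$.
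\end{theorem}

\begin{proof}
Since $S(x^*)<\beta$ and $\|Z^N\|_T$ is tight, $L^N$ vanishes on $[0,T]$ with probability tending to one. The solution of a linear integral equation depends continuously on its input. The first assertion thus follows from \eqref{Z}.

Now start $X^N$ in its stationary distribution. By \eqref{stat}, $(Z^N(0))$ is bounded in every $L^p$. By the first assertion, each limit point of its law is invariant for $Z$. By \eqref{A}, two solutions driven by the same $W$ approach each other, so the invariant law is unique. It is the stated Gaussian law. The $L^p$ bounds give the convergence of moments.
\end{proof}

\section{The overloaded regime}

In this section $\rho>\beta$.

\subsection{Fluid limits}

Theorem~\ref{main} and Equation \eqref{after} describe the limit in two phases. Until $T_0$ it follows the dynamics with infinite capacity and rates $(\lambda,\xi)$. After $T_0$ it follows the same dynamics with the reduced rates $(\lambda^*,\xi^*)$.

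For $d=2$, the only regulator $y_2$ is constant after $T_0$, and $\mu\beta=\lambda^*+2\xi^*$. Hence, for every initial state and all $t\geq T_0$,
\[
x_1(t)=\frac{\xi^*}\mu+\Big(x_1(T_0)-\frac{\xi^*}\mu\Big)e^{-2\mu(t-T_0)},\qquad x_2(t)=\frac{\beta-x_1(t)}2.
\]

\begin{remark}
If $D_d(x)>0$ on $(0,T_0)$, then $S'=\mu(\rho-S)$ on this interval, so
\[
T_0=\frac1\mu\log\frac{\rho-S(z)}{\rho-\beta}.
\]
This is the formula of \cite[Proposition 5.4]{EM}, and some such restriction on the path is needed. Take $d=2$, $\lambda=\mu=\xi=\beta=1$ and $z=0$. The solution is $x(t)=(0,t)$, with $y_2'(t)=1-2t$, up to $T_0=1/2$, whereas the formula gives $\log(3/2)$. This path reaches the capacity exactly at the corner $(0,\beta/2)$.
\end{remark}

\subsection{Diffusion limit}

Let $\Pi x=x-S(x)R$ be the projection onto $\ker S$ along $R$. By \eqref{A}, $\Pi A\Pi=A\Pi$.

\begin{theorem}\label{over}
Assume $\rho>\beta$ and $F_N=\beta N+o(\sqrt N)$. If $Z^N(0)\Rightarrow\zeta$, then $Z^N-\Pi Z^N\to0$ in probability, uniformly on compact subsets of $(0,\infty)$, and $\Pi Z^N\Rightarrow Z$, where
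\[
Z(t)=\Pi\zeta+\Pi W(t)+\int_0^tAZ(s)\,ds.
\]
Moreover $Z^N(\infty)$ converges in distribution, with all moments, to the centered Gaussian law on $\ker S$ with covariance $\int_0^\infty e^{tA}\Pi\Sigma\Pi^{\mathsf T}e^{tA^{\mathsf T}}dt$.
\end{theorem}

\begin{proof}
We have $m^N/\sqrt N=\gamma_N-S(Z^N)$. Put $c_N=\mu(\rho-\beta)\sqrt N$. Applying $S$ to \eqref{Z} gives
\[
\frac{m^N(t)}{\sqrt N}=J^N(t)-c_Nt+\sqrt N\ell^N(t),
\]
where, by Proposition~\ref{decomp}, $(J^N)$ is tight with continuous limit points.

If $m^N\geq d$ throughout $[0,t]$, then $\ell^N(t)=0$. Otherwise let $s=\sup\{u\leq t:m^N(u)<d\}$. Then $m^N(s)\leq d$, and $\ell^N$ is constant on $[s,t]$. In both cases
\[
0\leq\frac{m^N(t)}{\sqrt N}\leq\frac d{\sqrt N}+\max\Big(J^N(t)-c_Nt,\ \sup_{s\leq t}\big[J^N(t)-J^N(s)-c_N(t-s)\big]\Big).
\]
Since $c_N\to\infty$, the right-hand side tends to $0$ in probability, uniformly on compact subsets of $(0,\infty)$. The same holds for $S(Z^N)$, which proves the first assertion. As $\|Z^N\|_T$ is tight, we also get $\int_0^T|S(Z^N(s))|\,ds\to0$ in probability.

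Now apply $\Pi$ to \eqref{Z}. The term in $L^N$ disappears, and
\begin{equation}\label{proj}
\Pi Ax=A\Pi x+S(x)\Pi AR.
\end{equation}
Thus $\Pi Z^N$ solves the stated linear equation with input $\Pi Z^N(0)+\Pi W^N$, up to a vanishing error. This gives $\Pi Z^N\Rightarrow Z$.

In the stationary case $Z^N(0)$ and $Z^N(1)$ have the same law, so every limit point is carried by $\ker S$. We conclude as in Theorem~\ref{under}.
\end{proof}

\section{The critical regime}

In this section $\rho=\beta$, so that $r=1$ and $S(x^*)=\beta$. For $d=2$, the generator calculation in \cite[Proposition 6.1]{EM} concerns test functions whose whole gradient vanishes on the boundary, so it does not determine the direction of reflection. We show that this direction is $-R$. For $d=2$, Formula \eqref{theta} gives
\[
-R=\Big(\theta,\ -\frac{1+\theta}2\Big),\qquad\theta=\frac{\lambda(\lambda+\xi)}{(\lambda+2\xi)(\lambda+3\xi)}.
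\]

\begin{theorem}\label{crit}
Assume $\rho=\beta$ and $F_N=\beta N+\gamma\sqrt N+o(\sqrt N)$. If $Z^N(0)\Rightarrow\zeta$, then $Z^N\Rightarrow Z$, where $(Z,L)$ is the unique solution of
\[
Z(t)=\zeta+W(t)+\int_0^tAZ(s)\,ds-RL(t),\qquad S(Z(t))\leq\gamma,
\]
with $L$ continuous, non-decreasing, null at $0$ and increasing only when $S(Z)=\gamma$. The process $Z$ has a unique invariant law, and $Z^N(\infty)$ converges to it in distribution and with all moments.
\end{theorem}

\begin{proof}
Since $S(Z^N(0))\leq\gamma_N$, we have $S(\zeta)\leq\gamma$. For a c\`adl\`ag input $\varphi$, consider the system
\[
U(t)=\varphi(t)+\int_0^tAZ(s)\,ds,\qquad Z=U-R\,\Gamma(\gamma-S(U)).
\]
By Picard iteration and Gronwall's lemma, it has a unique solution $Z=\Psi(\varphi)$, and $\Psi$ is Lipschitz for $\|\cdot\|_T$. Since $S(R)=1$, the equation of the theorem is equivalent to $Z=\Psi(\zeta+W)$.

The process $L^N=\sqrt N\ell^N$ increases only when $m^N<d$, and
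\[
\gamma-S(Z^N)=\gamma-\gamma_N+m^N/\sqrt N.
\]
Lemma~\ref{one} therefore applies to \eqref{Z} with $\varepsilon=|\gamma-\gamma_N|+d/\sqrt N$. Gronwall's lemma then shows that $\|Z^N-\Psi(Z^N(0)+W^N)\|_T\to0$ in probability. The first assertion follows from Proposition~\ref{decomp}.

As in Theorem~\ref{under}, limit points of the laws of $Z^N(\infty)$ exist and are invariant. It remains to prove uniqueness. Let $(Z,L)$ and $(\tilde Z,\tilde L)$ be solutions driven by the same $W$, and put $V=Z-\tilde Z$. We have $S(V)\geq0$ when $L$ increases, and $S(V)\leq0$ when $\tilde L$ increases. Hence
\[
d\big(S(V)^2\big)=-2\mu S(V)^2dt-2S(V)(dL-d\tilde L)\leq-2\mu S(V)^2dt,
\]
so $|S(V(t))|\leq e^{-\mu t}|S(V(0))|$. By \eqref{proj},
\[
(\Pi V)'=A\Pi V+S(V)\Pi AR,
\]
and \eqref{A} shows that $\Pi V(t)\to0$. Thus $V(t)\to0$, and the invariant law is unique.
\end{proof}

The three diffusion limits show that the rate in Theorem~\ref{main} cannot be improved.

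\begin{corollary}
For all $d\geq2$ and $\lambda,\mu,\xi,\beta>0$, if $F_N=\beta N+o(\sqrt N)$, then $\sqrt N\,\mathbb E|\bX(\infty)-x^*|$ converges to a finite, strictly positive limit. In particular, the order $N^{-1/2}$ in \eqref{rate} is optimal in each regime.
\end{corollary}

\begin{proof}
Convergence follows from Theorems~\ref{under}, \ref{over} and~\ref{crit}. The projection $\Pi$ is defined at every load, and in each regime
\[
\Pi\Big(Z(t)-Z(0)-\int_0^tAZ(s)\,ds\Big)=\Pi W(t).
\]
If the invariant law were the Dirac mass at $0$, we would therefore have $\Pi\Sigma\Pi^{\mathsf T}=0$. But for every $m\in\bar\N$, the vectors $-e_1+\Delta_mH$ and $e_1-e_2+\Delta_mH$ occur in $\sigma(m)$ with positive weights. Their difference $2e_1-e_2$ is a non-zero element of $\ker S$, so $\Pi$ cannot annihilate both. Hence $\Pi\Sigma\Pi^{\mathsf T}\neq0$, and the limit is positive. The last assertion follows because \eqref{stat} is a consequence of \eqref{rate}.
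\end{proof}

\end{document}
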